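\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{array}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Parameter-Free Adaptive Extragradient Methods under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
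Chu, Liu and Huang recently introduced PF-AEG, an extragradient method for variational inequalities that uses no problem constants and no line search. For $\alpha$-symmetric generalized-smooth, $p$-quasi-sharp operators with $\alpha\le1$, they proved that the iterates converge, and that the squared distance to the solution set decays linearly if $0<p\le2$ and as $\mathcal O(k^{-2/(p-2)})$ if $p>2$. We give a short, self-contained proof of this theorem with the same constants. An iteration that fails the classical extragradient stepsize test cuts the stepsize by a fixed factor, and a small stepsize cannot fail the test. Hence only finitely many iterations fail, and their errors never have to be estimated. The convergence proof needs no Gr\"onwall-type bound, no bounded variation of the stepsizes and no quasi-Fej\'er inequality, and it is valid for every $\alpha<2$. The same count gives a short proof of the results of Chu, Liu and Huang on their variance-reduced method AEG-VR.
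\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in optimization and game theory can be written as variational inequalities (VIs) \citep{facchinei2003}. The data are a closed convex set $U\subseteq\R^m$ and a map $F:U\to\R^m$, and a solution is a point $u^*\in U$ with
\begin{equation}\label{eq:VI}
\langle F(u^*),u-u^*\rangle\ge0,\qquad \forall u\in U.
\end{equation}
We write $U^*$ for the set of all solutions.

\paragraph{Extragradient methods and local adaptation.}
The method of \citet{korpelevich1976} computes a trial point $t_k$ from the iterate $z_k$ with a stepsize $\lambda_k$. Its classical analysis applies whenever $\lambda_k\|F(z_k)-F(t_k)\|$ is at most a fixed fraction of $\|z_k-t_k\|$. A line search enforces this test at each iteration. Explicit adaptive rules instead correct the stepsize one iteration late \citep{yang2019,liu2020,bohm2023}. For a globally Lipschitz operator their stepsizes have a positive limit, so the test eventually holds. Monotone operators that are only locally Lipschitz have been treated by backtracking \citep{shen2026} or by different iterations \citep{malitsky2020,ou2026}.

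\paragraph{Generalized smoothness and quasi-sharpness.}
The $\alpha$-symmetric generalized-smoothness condition of \citet{chen2023} lies between global and local Lipschitz continuity:
\begin{equation}\label{eq:smooth}
\|F(u)-F(v)\|\le\Bigl(L_0+L_1\max_{x\in[u,v]}\|F(x)\|^\alpha\Bigr)\|u-v\|,\qquad u,v\in U.
\end{equation}
Here $[u,v]$ is the segment joining $u$ and $v$. Monotone VIs with this property are studied by \citet{greenberg2026}. \citet{vankov2024} assume, in place of monotonicity, the $p$-quasi-sharpness condition
\begin{equation}\label{eq:sharp}
\langle F(u),u-u^*\rangle\ge\mu\dist^p(u,U^*),\qquad u\in U,\quad u^*\in U^*,
\end{equation}
and obtain last-iterate rates for stepsizes built from the problem constants.

\paragraph{Parameter-free last-iterate rates.}
\citet{chu2026} obtained such rates with an explicit rule that uses none of these constants. Their main result, Theorems~3.4 and~3.5 of their paper, concerns the deterministic method PF-AEG. Their proof, the only one we know, reaches the stepsize test last. It bounds the error of every iteration by a Gr\"onwall-type estimate of \citet{chen2023}, separately for $\alpha<1$ and $\alpha=1$, and sums these errors using the bounded variation of the stepsizes. This gives bounded iterates, then a positive limit for the stepsizes, and then a second descent inequality without errors, from which the rates follow. They also analyze AEG-VR, an adaptive version of the variance-reduced method of \citet{alacaoglu2022}.

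\paragraph{Main contributions.}
We prove the stepsize test first, without knowing that the iterates are bounded or that the stepsizes stay away from zero.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Finitely many failed tests.} Lemma~\ref{lem:count} bounds the number of iterations of PF-AEG that fail the test. It uses only \eqref{eq:smooth} and the definition of the method.
\item \textbf{Convergence and last-iterate rates.} After the last failure, one descent inequality gives the stepsize lower bound, convergence and both rates (Theorems~\ref{thm:conv} and~\ref{thm:rate}). The proof has no case distinction in $\alpha$ and extends the range from $(0,1]$ to $(0,2)$.
\item \textbf{The variance-reduced method.} For AEG-VR, the count shows that the Lyapunov inequality of the constant-stepsize method almost surely holds at all but finitely many iterations. No error estimates are needed for the others (Theorems~\ref{thm:vr} and~\ref{thm:vrrate}).
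\end{enumerate}

Both halves of Lemma~\ref{lem:count} have precedents. Counting the iterations at which a Lipschitz estimate jumps is familiar from backtracking and is used for auto-conditioned gradient methods by \citet{lan2024}. \citet{shen2026} show that their line searches fail finitely often. Localizing to a region where the gradient norm at most doubles, and the role of subquadratic growth, are taken from \citet[Lemma~3.3 and Remark~3.4]{li2023}. \citet[Theorem~7.1 of the preprint]{vankov2024} observe that sufficiently small clipped stepsizes give descent. Our contribution is to combine these ideas so that they replace the error analysis of \citet{chu2026}; see Table~\ref{tab:compare}. The induction for the stepsize lower bound and the passage from descent to rates follow their paper.

\begin{table}[H]
\centering
\caption{Ingredients of the two convergence proofs for PF-AEG.}\label{tab:compare}
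\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{3.3cm}|>{\raggedright\arraybackslash}p{6.3cm}|>{\raggedright\arraybackslash}p{5.1cm}|}
\hline
& \textbf{\citet{chu2026}} & \textbf{Section~\ref{sec:analysis}}\\ \hline
Operator variation & two Gr\"onwall-type estimates & the definition \eqref{eq:smooth}\\ \hline
Stepsizes & bounded variation, limit, $\lambda_k/\lambda_{k+1}\to1$ & finitely many failed tests\\ \hline
Descent inequalities & one with summable errors, one without & one, without errors\\ \hline
Limit of the iterates & accumulation points and a Fej\'er lemma & Cauchy criterion\\ \hline
Range of $\alpha$ & $(0,1)$ and $\{1\}$, separately & $(0,2)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the assumptions and proves two classical lemmas. Section~\ref{sec:analysis} contains the convergence proof for PF-AEG. The original theorem also records the descent inequality with errors and a closed form for the stepsize bound. We do not need them, but verify them in Section~\ref{sec:constants} so that every assertion is recovered. Section~\ref{sec:vr} treats AEG-VR, and Section~\ref{sec:conclusion} gives closing remarks.

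\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

Norms are Euclidean, and $P_U$ is the projection onto $U$. It is nonexpansive and satisfies $\langle x-P_U(x),u-P_U(x)\rangle\le0$ for $u\in U$. In stepsize rules and bounds, a fraction with denominator zero means $+\infty$.

\begin{assumption}\label{ass1}
$U$ is a nonempty closed convex subset of $\R^m$.
\end{assumption}

\begin{assumption}[Generalized smoothness]\label{ass2}
$F$ is continuous and satisfies \eqref{eq:smooth} with constants $L_0,L_1\ge0$ and $\alpha\in(0,2)$.
\end{assumption}

\begin{assumption}[Quasi-sharpness]\label{ass3}
$U^*\ne\emptyset$, and $F$ satisfies \eqref{eq:sharp} with constants $p,\mu>0$.
\end{assumption}

By continuity, $U^*$ is closed. Also, \emph{$F$ is bounded and Lipschitz on every bounded subset of $U$}. Indeed, $\|F\|$ has a finite maximum $C$ on the closed convex hull of such a set, and \eqref{eq:smooth} gives the Lipschitz constant $L_0+L_1C^\alpha$.

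\subsection{Auxiliary Results}

The first lemma is the standard extragradient inequality \citep{korpelevich1976,nemirovski2004}, and the second is a standard recursion \citep[Chapter~2]{polyak1987}.

\begin{lemma}\label{lem:eg}
Let $x,g,h\in\R^m$, $y=P_U(x-g)$ and $x^+=P_U(x-h)$. For all $u\in U$,
\[
\|x^+-u\|^2\le\|x-u\|^2-\|x-y\|^2-2\langle h,y-u\rangle+\|g-h\|^2.
\]
\end{lemma}

\begin{proof}
Add the projection inequalities for $x^+$ and $y$ to Young's inequality:
\begin{align*}
2\langle h,x^+-u\rangle&\le\|x-u\|^2-\|x-x^+\|^2-\|x^+-u\|^2,\\
2\langle g,y-x^+\rangle&\le\|x-x^+\|^2-\|x-y\|^2-\|y-x^+\|^2,\\
2\langle h-g,y-x^+\rangle&\le\|g-h\|^2+\|y-x^+\|^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:rec}
Let $a,q>0$, and let $v_k\ge0$ satisfy $v_{k+1}\le v_k-av_k^{1+q}$ for $k\ge k_0$. Then $v_k\le(qa(k-k_0))^{-1/q}$ for $k>k_0$.
\end{lemma}

\begin{proof}
If $v_k>0$, then $v_{k_0},\dots,v_k$ are positive. For $k_0\le j<k$, convexity of $v\mapsto v^{-q}$ gives $v_{j+1}^{-q}-v_j^{-q}\ge qv_j^{-q-1}(v_j-v_{j+1})\ge qa$. Sum over $j$.
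\end{proof}

\section{Parameter-Free Adaptive Extragradient Method}\label{sec:pf}

\subsection{Algorithmic Framework}

\begin{algorithm}[H]
\caption{PF-AEG \citep{chu2026}}\label{alg:pf}
\textbf{Initialization:} $z_0\in U$ and $\lambda_0>0$. Repeat the following for $k=0,1,\dots$

\textit{Step 1:} $t_k=P_U(z_k-\lambda_kF(z_k))$ and $z_{k+1}=P_U(z_k-\lambda_kF(t_k))$.

\textit{Step 2:} With $\eta_k=(k+1)^{-2}$, $r_k=\|z_k-t_k\|$ and $\Delta_k=\|F(z_k)-F(t_k)\|$, let
\begin{equation}\label{eq:rule}
\lambda_{k+1}=\min\left\{(1+\eta_k)\lambda_k,\ \frac{r_k^2}{2\lambda_k\Delta_k^2},\ \frac1{\|F(z_{k+1})\|^2}\right\}.
\end{equation}
\end{algorithm}

The stepsizes are positive, because $r_k=0$ forces $\Delta_k=0$. The first candidate in \eqref{eq:rule} gives
\[
\lambda_k\le\lambda_0\prod_{j<k}(1+\eta_j)\le\bar\lambda:=\lambda_0\exp\Bigl(\sum_{j\ge0}\eta_j\Bigr).
\]
The third candidate and the nonexpansiveness of $P_U$ give
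\begin{equation}\label{eq:basic}
\|F(z_k)\|\le\lambda_k^{-1/2},\qquad r_k\le\lambda_k\|F(z_k)\|\le\lambda_k^{1/2},\qquad k\ge1.
\end{equation}
We write $d_k=\dist(z_k,U^*)$ and $e_k=\dist(t_k,U^*)$, so that $d_k\le r_k+e_k$.

\subsection{Convergence Analysis}\label{sec:analysis}

Call an index $k\ge1$ \emph{bad} if $\lambda_k^2\Delta_k^2>\frac34r_k^2$. Since $\alpha<2$, we can fix $\delta\in(0,\bar\lambda]$ with
\[
L_0\delta+2^\alpha L_1\delta^{1-\alpha/2}\le\tfrac12 .
\]

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{ass1} and~\ref{ass2}, at most $1+\log_{3/2}(\bar\lambda/\delta)$ indices are bad.
\end{lemma}

\begin{proof}
If $k$ is bad, the second candidate in \eqref{eq:rule} gives $\lambda_{k+1}\le\frac23\lambda_k$. So $\lambda_k\le(2/3)^n\bar\lambda$ whenever $n$ bad indices precede $k$. It therefore suffices to show that an index $k\ge1$ with $\lambda_k\le\delta$ is not bad.

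Put $G=\lambda_k^{-1/2}$. By \eqref{eq:basic}, $\|F(z_k)\|\le G$ and $r_k\le\lambda_kG$. Let $v$ be the first point of the segment from $z_k$ to $t_k$ at which $\|F\|=2G$, and let $v=t_k$ if there is no such point. Then $\|F\|\le2G$ on $[z_k,v]$, so \eqref{eq:smooth} and the choice of $\delta$ give
\begin{equation}\label{eq:exit}
\lambda_k\|F(v)-F(z_k)\|\le\lambda_k\bigl(L_0+L_1(2G)^\alpha\bigr)r_k\le\tfrac12r_k.
\end{equation}
Thus $\|F(v)\|\le\frac32G$, which forces $v=t_k$. Now \eqref{eq:exit} shows that $k$ is not bad.
\end{proof}

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{ass1}--\ref{ass3}, Algorithm~\ref{alg:pf} has the following properties.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item There is $k_0\ge1$ such that, for all $u\in U^*$ and $k\ge k_0$,
\begin{equation}\label{eq:descent}
\|z_{k+1}-u\|^2\le\|z_k-u\|^2-\tfrac14r_k^2-2\mu\lambda_ke_k^p.
\end{equation}
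\item There are $C>0$ and $\Lambda\ge0$ with $\|F(z_k)\|\le C$ for $k\ge0$ and $\Delta_k\le\Lambda r_k$ for $k\ge1$. For any such constants,
\begin{equation}\label{eq:lower}
\lambda_k\ge\underline\lambda:=\min\left\{\lambda_0,\ \lambda_1,\ \frac1{2\bar\lambda\Lambda^2},\ \frac1{C^2}\right\}>0,\qquad k\ge0.
\end{equation}
\item The sequences $\{z_k\}$ and $\{t_k\}$ have a common limit $\bar t\in U^*$, and $\|z_k-\bar t\|\le2d_k$ for $k\ge k_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} Lemma~\ref{lem:eg} with $x=z_k$, $g=\lambda_kF(z_k)$ and $h=\lambda_kF(t_k)$, together with \eqref{eq:sharp}, gives
\begin{equation}\label{eq:onestep}
\|z_{k+1}-u\|^2\le\|z_k-u\|^2-r_k^2-2\mu\lambda_ke_k^p+\lambda_k^2\Delta_k^2,\qquad u\in U^*.
\end{equation}
Take $k_0$ larger than every bad index.

\textbf{(ii)} The sequence $\{z_k\}$ is bounded by \eqref{eq:descent}, and then so is $\{t_k\}$ by \eqref{eq:basic}. Since $F$ is bounded and Lipschitz on bounded sets, $C$ and $\Lambda$ exist. For $k\ge1$, the three candidates in \eqref{eq:rule} are at least $\lambda_k$, $1/(2\bar\lambda\Lambda^2)$ and $1/C^2$, so \eqref{eq:lower} follows by induction.

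\textbf{(iii)} Summing \eqref{eq:descent} and using \eqref{eq:lower} shows that $r_k\to0$ and $e_k\to0$, so $d_k\to0$. For $j\ge k\ge k_0$ and $u\in U^*$, \eqref{eq:descent} gives $\|z_j-z_k\|\le\|z_j-u\|+\|z_k-u\|\le2\|z_k-u\|$. Hence $\|z_j-z_k\|\le2d_k$, and $\{z_k\}$ is a Cauchy sequence. Its limit lies in the closed set $U^*$, and it is also the limit of $\{t_k\}$ because $r_k\to0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass1}--\ref{ass3}, let $B>0$ be any upper bound for the null sequence $\{e_k\}$.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item For $0<p\le2$, there is $c>0$ such that
\[
\dist^2(z_k,U^*)\le c\rho^k\quad(k\ge0),\qquad\text{where }\rho=1-\min\left\{\frac18,\ \frac{\mu\underline\lambda}{B^{2-p}}\right\}.
\]
\item For $p>2$, there is $c_p>0$ such that $\dist^2(z_k,U^*)\le c_p(k+1)^{-2/(p-2)}$ for $k\ge0$.
\end{enumerate}
\end{theorem}

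\begin{proof}
Put $\nu=\max\{p,2\}$ and $a=2^{2-\nu}\min\bigl\{\tfrac18\bar\lambda^{1-\nu/2},\,\mu\underline\lambda B^{p-\nu}\bigr\}$. For $k\ge k_0$ we have $d_k\le r_k+e_k$, $r_k^2\le\bar\lambda$ and $e_k\le B$, so
\[
ad_k^\nu\le2^{\nu-1}a\bigl(\bar\lambda^{\nu/2-1}r_k^2+B^{\nu-p}e_k^p\bigr)\le\tfrac14r_k^2+2\mu\underline\lambda e_k^p.
\]
Taking the infimum over $u\in U^*$ in \eqref{eq:descent} gives $d_{k+1}^2\le d_k^2-ad_k^\nu$. For $p\le2$ this reads $d_{k+1}^2\le\rho d_k^2$. For $p>2$, apply Lemma~\ref{lem:rec} with $v_k=d_k^2$ and $q=(p-2)/2$. The indices $k\le k_0$ affect only $c$ and $c_p$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:conv}(iii), the same rates hold for $\|z_k-\bar t\|^2$. The range $1<\alpha<2$ adds operators. For example, $F(u)=ue^{u^2}$ on $\R$ is $2$-quasi-sharp, and since $F'(u)=(1+2u^2)e^{u^2}$, it satisfies \eqref{eq:smooth} for every $\alpha>1$ and for no $\alpha\le1$.
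\end{remark}

\subsection{Explicit Constants}\label{sec:constants}

The proof of convergence and rates is complete. We now recover the two closed formulas in \citet[Theorem~3.4]{chu2026}. They concern $\alpha\le1$ and are expressed through the function
\[
\omega(A,r)=
\begin{cases}
K_0+K_1A^\alpha+K_2r^{\alpha/(1-\alpha)},&0<\alpha<1,\\
(L_0+L_1A)e^{L_1r},&\alpha=1,
\end{cases}
\]
where, with $\sigma=2^{\alpha^2/(1-\alpha)}$,
\[
K_0=(\sigma+1)L_0,\qquad K_1=\sigma L_1,\qquad K_2=3^\alpha\sigma(1-\alpha)^{\alpha/(1-\alpha)}L_1^{1/(1-\alpha)}.
\]
The next estimate and its proof by a differential inequality are due to \citet[Proposition~3.2 of the preprint]{chen2023}. Their $K_1$ has a further factor $3^\alpha$, so we include a proof for the smaller value used by \citet{chu2026}.

\begin{lemma}\label{lem:modulus}
Under Assumptions~\ref{ass1} and~\ref{ass2} with $\alpha\le1$, all $x,y\in U$ satisfy
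\[
\|F(x)-F(y)\|\le\omega\bigl(\|F(x)\|,\|x-y\|\bigr)\|x-y\|.
\]
\end{lemma}

\begin{proof}
We may assume $r=\|x-y\|>0$ and, by continuity of $\omega$ in the constants, $L_0,L_1>0$. Let $f(\tau)=F(x+\tau(y-x)/r)$ and $g=\|f\|$ on $[0,r]$. Both are Lipschitz, and \eqref{eq:smooth} on shrinking segments gives $g'\le\|f'\|\le h:=L_0+L_1g^\alpha$ almost everywhere. It suffices to show that $h\le\omega(g(0),r)$. For $\alpha=1$ this follows from $h'\le L_1h$.

For $\alpha<1$, put $b=(L_0/L_1)^{1/\alpha}$. Concavity gives $g'\le2^{1-\alpha}L_1(b+g)^\alpha$. Integrating, and then using convexity of the power $1/(1-\alpha)$, we get
\[
g\le\Bigl[(b+g(0))^{1-\alpha}+2^{1-\alpha}(1-\alpha)L_1r\Bigr]^{\frac1{1-\alpha}}
\le2^{\frac\alpha{1-\alpha}}\Bigl[b+g(0)+2\bigl((1-\alpha)L_1r\bigr)^{\frac1{1-\alpha}}\Bigr].
\]
Insert this in $h$, and use subadditivity of the power $\alpha$ and $2^\alpha\le3^\alpha$.
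\end{proof}

\begin{proposition}\label{prop:constants}
Let Assumptions~\ref{ass1}--\ref{ass3} hold with $\alpha\le1$.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item For any bound $C$ on $\{\|F(z_k)\|\}$, one may take $\Lambda=\omega(C,\bar\lambda^{1/2})$ in \eqref{eq:lower}.
\item With $M=\bar\lambda^2\omega(\bar\lambda^{-1/2},\bar\lambda^{1/2})^2$, all $u\in U^*$ and $k\ge1$ satisfy
\[
\|z_{k+1}-u\|^2\le\|z_k-u\|^2-\tfrac12r_k^2-2\mu\lambda_ke_k^p+M\max\{\lambda_k-\lambda_{k+1},0\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:modulus} and \eqref{eq:basic} give (i). They also give $\lambda_k^{1/2}\Delta_k\le\lambda_k\omega(\lambda_k^{-1/2},\lambda_k^{1/2})\le M^{1/2}$, because the middle expression is nondecreasing in $\lambda_k$. As in \citet{chu2026}, split the last term of \eqref{eq:onestep} as $\lambda_k\lambda_{k+1}\Delta_k^2+(\lambda_k-\lambda_{k+1})\lambda_k\Delta_k^2$. The first summand is at most $r_k^2/2$ by \eqref{eq:rule}, and (ii) follows.
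\end{proof}

Writing out $\omega$ gives exactly the constants $M$, $\underline\lambda$ and $\rho$ of \citet[Theorems~3.4 and~3.5]{chu2026}, so all parts of those theorems are proved.

\section{Variance-Reduced Adaptive Extragradient Method}\label{sec:vr}

We now apply the count to $F=\frac1N\sum_{i=1}^NF_i$ and recover Theorems~4.4 and~4.6 of \citet{chu2026}.

\begin{assumption}\label{ass4}
Each $F_i:U\to\R^m$ is continuous and satisfies \eqref{eq:smooth} with constants $L_{0,i},L_{1,i}\ge0$ and the same $\alpha\in(0,1]$.
\end{assumption}

In this section $\omega$ is formed from $\max_iL_{0,i}$ and $\max_iL_{1,i}$, so Lemma~\ref{lem:modulus} applies to every $F_i$.

\subsection{Algorithmic Framework}

\begin{algorithm}[H]
\caption{AEG-VR \citep{chu2026}}\label{alg:vr}
\textbf{Initialization:} $t^0=s^0\in U$, $\lambda_0>0$, $\beta\in(0,\frac12)$, $P_1\in(0,1)$ and $w>0$. Repeat the following for $k=0,1,\dots$, with all random draws independent.

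\textit{Step 1:} $\bar t^k=\beta t^k+(1-\beta)s^k$ and $y^k=P_U(\bar t^k-\lambda_kF(s^k))$.

\textit{Step 2:} Draw $\xi_k$ uniformly from $\{1,\dots,N\}$, and let
\[
\widehat F_k=F(s^k)+F_{\xi_k}(y^k)-F_{\xi_k}(s^k),\qquad t^{k+1}=P_U(\bar t^k-\lambda_k\widehat F_k).
\]

\textit{Step 3:} Toss a coin with success probability $P_1$. Let $s^{k+1}=t^{k+1}$ if it succeeds or if $\|t^{k+1}-s^k\|>w$, and let $s^{k+1}=s^k$ otherwise.

\textit{Step 4:} With $\eta_k=(k+1)^{-2}$, $r_k=\|y^k-s^k\|$ and $\Delta_k=\|F_{\xi_k}(y^k)-F_{\xi_k}(s^k)\|$, let
\begin{equation}\label{eq:vrrule}
\lambda_{k+1}=\min\left\{(1+\eta_k)\lambda_k,\ \frac{\beta r_k}{\Delta_k},\ \frac1{\max_i\|F_i(s^{k+1})\|^2}\right\}.
\end{equation}
\end{algorithm}

Again $0<\lambda_k\le\bar\lambda$, and Step~3 ensures $\|t^k-s^k\|\le w$. For $k\ge1$, \eqref{eq:vrrule} and nonexpansiveness give
\begin{equation}\label{eq:vrbasic}
\max_i\|F_i(s^k)\|\le\lambda_k^{-1/2},\qquad r_k\le R:=\beta w+\bar\lambda^{1/2},\qquad\|t^{k+1}-s^k\|\le r_k+\lambda_k\Delta_k.
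\end{equation}
Throughout this section we impose Assumptions~\ref{ass1}, \ref{ass3} and~\ref{ass4}, and the condition of \citet{chu2026} on $w$:
\begin{equation}\label{eq:w}
w>\frac{1+\beta}{1-\beta-\beta^2}\,\bar\lambda^{1/2},\qquad\text{equivalently}\qquad w>(1+\beta)R.
\end{equation}

\subsection{Convergence Analysis}

Let $\mathcal F_k$ be generated by the draws of iterations $0,\dots,k-1$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Each $\mathcal F_k$ is finite, so integrability is automatic. Call $k\ge1$ \emph{regular} if
\begin{equation}\label{eq:regular}
\lambda_k\Delta_k\le\tfrac12r_k\qquad\text{and}\qquad\|t^{k+1}-s^k\|\le w
\end{equation}
hold for each of the $N$ possible values of $\xi_k$. This event belongs to $\mathcal F_k$.

\begin{lemma}\label{lem:vrcount}
Almost surely, all but finitely many indices are regular.
\end{lemma}

\begin{proof}
Let $\kappa=\min\{\frac12,\frac wR-1\}$, which exceeds $\beta$ by \eqref{eq:w}. Here call $k\ge1$ bad if $\lambda_k\Delta_k>\kappa r_k$. A bad index has $\lambda_{k+1}\le(\beta/\kappa)\lambda_k$. By Lemma~\ref{lem:modulus} and \eqref{eq:vrbasic}, it also has $\lambda_k\omega(\lambda_k^{-1/2},R)>\kappa$. Since $\lambda\omega(\lambda^{-1/2},R)\to0$ as $\lambda\to0$, its stepsize exceeds a deterministic $\delta>0$. As in Lemma~\ref{lem:count}, the number of bad indices is then at most a deterministic $n$.

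If $k$ is not bad, \eqref{eq:regular} holds by \eqref{eq:vrbasic}. So at an irregular index at least one value of $\xi_k$ makes $k$ bad, and
\[
\sum_{k\ge1}\mathbb P(k\text{ is irregular})\le N\sum_{k\ge1}\mathbb P(k\text{ is bad})\le Nn.
\]
The number of irregular indices thus has finite expectation.
\end{proof}

At a regular index the computation of \citet{alacaoglu2022} applies, with their Lyapunov function. Put $\gamma=(1-\beta)/P_1$, $e_k=\dist(y^k,U^*)$ and
\[
\Phi_k(u)=\beta\|t^k-u\|^2+\gamma\|s^k-u\|^2,\qquad
D_k=\beta\|t^k-y^k\|^2+\tfrac{1-2\beta}2r_k^2+2\mu\lambda_ke_k^p.
\]

\begin{lemma}\label{lem:vrdescent}
If $k$ is regular, then $\E_k\Phi_{k+1}(u)\le\Phi_k(u)-D_k$ for all $u\in U^*$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:eg} with $x=\bar t^k$, $g=\lambda_kF(s^k)$ and $h=\lambda_k\widehat F_k$. The map $x\mapsto\|x-u\|^2-\|x-y^k\|^2$ is affine, $\E_k\widehat F_k=F(y^k)$, and $\|g-h\|^2\le r_k^2/4$. With \eqref{eq:sharp}, this gives
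\[
\E_k\|t^{k+1}-u\|^2\le\beta\|t^k-u\|^2+(1-\beta)\|s^k-u\|^2-D_k.
\]
By \eqref{eq:regular} the coin alone decides Step~3, so $\E_k\Phi_{k+1}(u)=\E_k\|t^{k+1}-u\|^2+(\gamma-1+\beta)\|s^k-u\|^2$. Combine the two relations.
\end{proof}

We use the following case of the theorem of \citet{robbins1971}. Suppose that $v_k,D_k,b_k$ are nonnegative and adapted, $\E_kv_{k+1}\le v_k-D_k+b_k$, and $\sum_kb_k<\infty$ almost surely. Then, almost surely, $v_k$ has a finite limit and $\sum_kD_k<\infty$.

\begin{theorem}\label{thm:vr}
Algorithm~\ref{alg:vr} has the following properties almost surely.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item For each fixed $u\in U^*$, the sequence $\{\Phi_k(u)\}$ has a finite limit.
\item $H:=\sup_k\max_i\|F_i(s^k)\|$ is finite, and $\lambda_k\ge\min\{\lambda_0,\lambda_1,\beta/\omega(H,R),1/H^2\}>0$ for all $k$.
\item The sequences $\{t^k\}$ and $\{s^k\}$ have a common limit in $U^*$.
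\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} For $k\ge1$, let $b_k=0$ if $k$ is regular and $b_k=\E_k\Phi_{k+1}(u)+D_k$ otherwise. This sequence is adapted, and by Lemma~\ref{lem:vrcount} it almost surely has finitely many nonzero terms. By Lemma~\ref{lem:vrdescent}, the Robbins--Siegmund theorem applies to $v_k=\Phi_k(u)$. It gives (i) and $D_k\to0$.

\textbf{(ii)} By (i), $\{s^k\}$ is bounded, so $H<\infty$. For $k\ge1$, the candidates in \eqref{eq:vrrule} are at least $\lambda_k$, $\beta/\omega(H,R)$ and $1/H^2$. The bound follows by induction.

\textbf{(iii)} From $D_k\to0$ and (ii) we get $\|t^k-s^k\|\to0$ and $\dist(t^k,U^*)\to0$. By (i), almost surely $\|t^k-u\|$ converges for all $u$ in a fixed countable dense subset of $U^*$, and hence for all $u\in U^*$. The bounded sequence $\{t^k\}$ has an accumulation point $u$. It lies in $U^*$, so $\|t^k-u\|\to0$.
\end{proof}

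The expected rates use the uniformity hypotheses of \citet{chu2026}: there are deterministic $k_{\rm r}\ge1$ and $\lambda_{\min}>0$ such that, almost surely,
\begin{equation}\label{eq:uniform}
\lambda_k\ge\lambda_{\min},\qquad\|t^{k+1}-s^k\|\le w,\qquad2\beta\lambda_k^2\le\lambda_{k+1}^2,\qquad k\ge k_{\rm r}.
\end{equation}
For $p<2$ they also assume that $\sup_ke_k\le B$ almost surely, with $B>0$ deterministic. For $p=2$, read $B^{2-p}$ as $1$.

\begin{theorem}\label{thm:vrrate}
Under these hypotheses, $V_k=\inf_{u\in U^*}\Phi_k(u)$ satisfies the following bounds for all $k\ge0$, with suitable constants $c,c_p>0$.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item For $0<p\le2$, $\E V_k\le c\rho^k$, where
$\displaystyle\rho=1-\min\left\{\frac12,\ \frac{1-2\beta}{4\gamma},\ \frac{\mu\lambda_{\min}}{(\beta+\gamma)B^{2-p}}\right\}$.
\item For $p>2$, $\E V_k\le c_p(k+1)^{-2/(p-2)}$.
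\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge k_{\rm r}$. By \eqref{eq:uniform} and \eqref{eq:vrrule}, $\lambda_k^2\Delta_k^2\le\beta r_k^2/2\le r_k^2/4$ almost surely. Every value of $\xi_k$ has conditional probability $1/N$, so $k$ is almost surely regular. Lemma~\ref{lem:vrdescent} then gives $\E_kV_{k+1}\le V_k-D_k$. Evaluating $\Phi_k$ at a point of $U^*$ nearest to $y^k$ gives
\[
V_k\le2\beta\|t^k-y^k\|^2+2\gamma r_k^2+2(\beta+\gamma)e_k^2.
\]
For $p\le2$, a termwise comparison yields $(1-\rho)V_k\le D_k$, and (i) follows. For $p>2$, raise the display to the power $p/2$ and use $r_k\le R$ and $\|t^k-y^k\|\le w+R$. This yields $aV_k^{p/2}\le D_k$ for a deterministic $a>0$. By Jensen's inequality, $\E V_{k+1}\le\E V_k-a(\E V_k)^{p/2}$, and Lemma~\ref{lem:rec} gives (ii).
\end{proof}

\section{Conclusions}\label{sec:conclusion}

PF-AEG never repeats a step, yet it fails the extragradient stepsize test only a bounded number of times. This fact reduces the theorem of \citet{chu2026} to the classical analysis and extends it to all $\alpha<2$. The same count gives their theorems on AEG-VR under the original hypotheses. It bounds the number of failures but not the time of the last one, so, as in the original results, the prefactors in the rates are expressed through a finite initial part of the trajectory.

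\end{document}
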